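\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CU}{\mathcal U}
\newcommand{\CL}{\mathcal L}
\newcommand{\CK}{\mathcal K}
\newcommand{\CB}{\mathcal B}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\e}{\varepsilon}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\qv}[1]{\langle #1\rangle}
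\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Generic nonexistence of partially observed optimal controls]{Generic nonexistence of partially observed optimal controls for forward SPDEs and backward SDEs with drift ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the control of a forward stochastic partial differential equation with jumps of finite intensity, observed in independent white noise. The cost is given by a scalar Lipschitz backward equation that satisfies the comparison principle. Its terminal condition depends on the final state and the accumulated control. Suppose that the signal noise is additive and nondegenerate in one direction, and that the driver is linearly coercive in both Brownian integrands, as it is under any positive amount of ambiguity about all the drifts. We prove that, for a set of bounded uniformly continuous terminal conditions that is open and dense in the supremum norm, no optimal control adapted to the observation exists. This holds even for control-affine systems with quadratic control cost, and it survives small perturbations of all the coefficients. The main tool is a maximum principle obtained by varying the observation fed to the controller. We also show that private randomization leaves the value unchanged and, under convexity assumptions, restores existence.
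\end{abstract}
\maketitle

\section{Motivation}
A maximum principle describes an optimal control and takes its existence as a hypothesis. For partially observed forward-backward systems, such principles were obtained by Wang, Wu and Xiong \cite{WWX13}. Qian, Yin, Cao and Zhang \cite{QYCZ} recently treated forward stochastic partial differential equations (SPDEs) and backward stochastic differential equations (BSDEs) with jumps. We identify a natural class of these problems in which the hypothesis generically fails.

Consider a variant of the harvesting model in \cite{QYCZ}. The state lies in $L^2(0,1)$ and solves, with Neumann boundary conditions,
\[
dx_t=[\tfrac12\Delta x_t+c(x_t)-u_t]dt+dW_t-\int_0^1\alpha x_{t-}\wdt N(d\alpha,dt),\qquad dY_t=h(x_t)dt+dB_t .
\]
Here $W$ is a cylindrical Wiener process, the jumps have finite intensity, $c$ is Lipschitz, and $h$ is bounded and Lipschitz. The harvesting rate $u_t\in[0,1]$ is adapted to $Y$, and $a_t=\int_0^tu_sds$ is the total catch. The manager minimizes $y_0$, where $y_1=f(x_1,a_1)$ and
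\begin{equation}\label{huber}
-dy_t=\Big[\tfrac12u_t^2+\kappa\big(\sqrt{1+|z_t|^2+|r_t|^2}-1\big)\Big]dt-z_tdW_t-r_tdB_t-\int_0^1\gamma_t(\alpha)\wdt N(d\alpha,dt).
\end{equation}
This is a smooth version of the $\kappa$-ignorance model of Chen and Epstein \cite{CE02}. The number $y_0$ is the worst penalized expected cost over drifts of size at most $\kappa$, added to $W$ and $B$ by an opponent who sees both the signal and the observation.

The control acts linearly and its cost is strictly convex. Nevertheless, for every $\kappa>0$ and every such $h$, there is no optimal control when $f$ belongs to a certain open dense subset of the bounded uniformly continuous functions.

To see why, add to $f$ a small wave $\eta\cos(n\qv{x,1}+\zeta a)$. If the opponent knows the phase $\zeta a_1$ during the last $n^{-2}$ units of time, he can raise the cost by an amount of order $\eta/n$. If $\zeta$ is very large, the manager can prevent this almost for free by tossing a coin at the last moment to choose the phase. But her only coin is the observation $Y$, which the opponent can bias. A faster toss is less biased, and there is no fastest toss. The difficulty is to prove this when $Y$ also carries useful information and nothing is known about the optimal control.

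\section{Prelude and notation}
The time horizon is $[0,1]$. Let $H$ be a real separable Hilbert space, and let $\CL(H)$ and $\CL_2(H)$ denote its bounded and Hilbert--Schmidt operators. A \emph{hidden space} $\Omega^h$ carries a cylindrical Wiener process $W$ on $H$ and an independent Poisson random measure $N$. The intensity $\pi$ of $N$ is a finite measure on a standard Borel space $\Xi$, and $\wdt N$ is the compensated measure. We take the product of $\Omega^h$ with a space carrying an $\rr^d$-valued Brownian motion $Y$. The product measure is $\PP$, the full filtration is $(\CF_t)$, and the filtration of $Y$ is $(\CF^Y_t)$.

We write $\Eb$ for integration over $\Omega^h$ only. Thus $\Eb\xi=\EE[\xi\,|\,\CF_t^Y]$ for $\CF_t$-measurable $\xi$. The norm of $L^p(\PP)$ is $\|\cdot\|_p$. We set
\[
v=(y,z,r,\gamma)\in V:=\rr\times H\times\rr^d\times L^2(\pi),
\]
where $r$ is a row vector. The letters $C$ and $c$ denote positive constants that may change from line to line.

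\subsection{Formulation}
Let $\CU\subset\rr^k$ be a compact set with at least two points. The set $\Uad$ of \emph{admissible controls} consists of the $\CU$-valued $(\CF_t^Y)$-predictable processes. For $u\in\Uad$, put $a_t=\int_0^tu_sds$ and consider
\begin{align}
dx_t&=[Ax_t+F(x_t,u_t)]dt+G(x_t,u_t)dW_t+\int_\Xi\Theta(x_{t-},u_t,\alpha)\wdt N(d\alpha,dt),\label{fwd}\\
-dy_t&=g(x_t,u_t,v_t)dt-z_tdW_t-r_tdY_t-\int_\Xi\gamma_t(\alpha)\wdt N(d\alpha,dt),\quad y_1=f(x_1,a_1).\label{bwd}
\end{align}
Here $A$ generates a $C_0$-contraction semigroup, $x_0\in H$ is fixed, and \eqref{fwd} is understood in the mild sense. Let $d\rho^u_t=\rho^u_th(x_t,u_t)\cdot dY_t$ with $\rho_0^u=1$. Under the measure $\rho_1^u\PP$, whose expectation we denote by $\EE^u$, we have $dY_t=h(x_t,u_t)dt+dB_t$ for a Brownian motion $B$ independent of $(W,N)$. The cost to be minimized over $\Uad$ is
\begin{equation}\label{cost}
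J(u)=\EE^u\Big[\int_0^1L(x_t,u_t)dt+\varphi(x_1)\Big]+y_0 .
\end{equation}
The first term equals $p_0$, where $p$ solves a BSDE of the form \eqref{bwd} with terminal value $\varphi(x_1)$, $Y$-integrand $q$, and driver $L+qh$.

\begin{ass}\label{ass}
All coefficients are measurable, and $F,e^{tA}G,\Theta,h,L,g$ are continuous in $u$. There are $K\ge1$ and $\vartheta\in[0,1/2)$ such that the following hold.
\begin{itemize}
\item[(H1)] $F$ and $\Theta$ are $K$-Lipschitz in $x$, and $|F(0,u)|+|\Theta(0,u,\alpha)|\le K$.
\item[(H2)] $G$ takes values in $\CL(H)$. For $t\in(0,1]$, the map $e^{tA}G$ takes values in $\CL_2(H)$, is $Kt^{-\vartheta}$-Lipschitz in $x$, and satisfies $|e^{tA}G(0,u)|_{\CL_2(H)}\le Kt^{-\vartheta}$.
\item[(H3)] $h,L,\varphi$ are bounded by $K$ and $K$-Lipschitz in $x$. The function $f:H\times\rr^k\to\rr$ is bounded and continuous.
\item[(H4)] $g$ is $K$-Lipschitz in $(y,z,r)$, $|g(x,u,0)|\le K$, and
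\begin{gather*}
|g(x,u,v)-g(x',u,v)|\le K|x-x'|(1+|v|),\\
g(x,u,y,z,r,\gamma)-g(x,u,y,z,r,\gamma')=\int_\Xi\nu\,(\gamma-\gamma')\,d\pi ,
\end{gather*}
where $\nu$ is a measurable function of all the variables with values in $[K^{-1}-1,K]$.
\end{itemize}
\end{ass}

The last condition is the usual one for comparison in the presence of jumps \cite{Roy06}. Assumption \ref{ass} is in force throughout. The next assumption is used only in Section \ref{sec:non}.

\begin{ass}\label{ass2}\leavevmode
\begin{itemize}
\item[(A1)] There are $e\in D(A^*)$ and a unit vector $e_1$ such that $G(x,u)^*e=e_1$ for all $x,u$.
\item[(A2)] There are $\kappa>0$ and a measurable $\theta:H\times\CU\to\rr^d$, bounded by $K$ and $K$-Lipschitz in $x$, such that
\[
g(x,u,0,z,r,0)\ge r\theta(x,u)+\kappa(|z|+|r|)-K .
\]
\end{itemize}
\end{ass}

Condition (A1) says that the noise is additive in one direction. For a convex driver, (A2) says that the drifts considered possible include a ball, however small. Writing the BSDE with $dB$, as in \eqref{huber}, adds $rh$ to the driver, and this term is absorbed by $\theta$.

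To compare two problems with the same $A,x_0,\pi,\CU,K,\vartheta$, we mark the second with primes. Let $\mathrm d_0$ be the sum of the supremum norms of
\[
F-F',\quad t^\vartheta|e^{tA}(G-G')|_{\CL_2(H)},\quad\Theta-\Theta',\quad h-h',\quad L-L',\quad\varphi-\varphi',\quad\frac{g-g'}{1+|v|}.
\]
The \emph{distance} between the problems is $\mathrm d_0+\sup|f-f'|$.

The existence of optimal controls adapted to the observation, called strict-sense controls, is an old question even for classical costs. Fleming and Pardoux \cite{FP82} proved existence in a larger, wide-sense class that has the same value; see also \cite{PY23}. Borkar's survey \cite[Section 4.2]{Bor05} records the strict-sense question as open. Bene\v s, Karatzas and Rishel \cite{BKR91} found a problem with a controlled sensor that has no strict-sense optimal law. Under full observation, Wang and Zhang \cite[Section 5.1]{WZ17} give an example built on Tsirelson's drift, and Cox and Robinson \cite{CR22} find optimal dynamics without a strong solution. These are particular examples, and they rest on exact symmetries or specially chosen coefficients. For existence results on fully observed forward-backward systems in weak formulations, see \cite{BLRT10,BGM11}.

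Several ideas used below are classical. That a coin can hedge ambiguity is due to Raiffa \cite{Rai61}. Describing the release of information to an opponent by a martingale is standard in games with incomplete information \cite{CR09}. That degrading an observation cannot help a decision maker is Blackwell's principle \cite{Bla53}.

Our contributions are the following.
\begin{itemize}
\item[(1)] Under Assumptions \ref{ass} and \ref{ass2}, there is no optimal admissible control for a set of bounded uniformly continuous $f$ that is open and dense in the supremum norm (Theorem \ref{thm:main}). For these $f$, nonexistence persists under small perturbations of all the data. No relation between the size of $h$ and $\kappa$ is required.
\item[(2)] There is a uniformly elliptic planar diffusion, with smooth coefficients, additive control, quadratic control cost and convex driver, such that no nearby problem has an optimal admissible control (Corollary \ref{cor:ell}).
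\item[(3)] Under Assumption \ref{ass}, every optimal control satisfies a maximum principle in the observation variable (Theorem \ref{thm:mp}). It needs no convexity and no differentiability in $x$ or $u$.
\item[(4)] Under Assumption \ref{ass}, private randomization does not change the value (Theorem \ref{thm:gap}). Under Filippov-type convexity assumptions with a convex driver, an optimal randomized control exists for every $f$ (Theorem \ref{thm:ex}).
\end{itemize}
Unlike \cite{QYCZ}, we take the BSDE scalar, the jump intensity finite, and the signal noise independent of the observation noise. Density is asserted only in the supremum norm.

Section \ref{sec:ran} treats randomized controls. Section \ref{sec:mp} uses them to prove the maximum principle, and Section \ref{sec:non} proves nonexistence.

\section{Randomized controls}\label{sec:ran}
\begin{defn}
A \emph{randomized control} consists of a probability space with a filtration $(\CG_t)$, a $(\CG_t)$-Brownian motion $Y$, and a $\CU$-valued $(\CG_t)$-predictable process $u$.
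\end{defn}

We again form the product with $\Omega^h$ and let $(\CF_t)$ be the augmented product filtration. Equation \eqref{bwd} then acquires a term $-dM_t$, where $M$ is a square-integrable martingale orthogonal to $W$, $Y$ and $\wdt N$. The driver does not depend on $M$. The same applies to the equation for $p$, and we set $J(u)=\EE[y_0+p_0]$. Admissible controls are the case $\CG_t=\CF_t^Y$, in which $M=0$.

The Kunita--Watanabe decomposition and the usual contraction argument (cf.\ \cite[Section 5]{EPQ97}) give a unique solution. It satisfies
\begin{equation}\label{apriori}
\EE\Big[\sup_t|y_t|^2+\int_0^1|v_t|^2dt\Big]\le C,
\end{equation}
uniformly in the control, and the same bound holds for the equation of $p$.

\subsection{Auxiliary estimates}
\begin{lem}\label{lem:fwd}
Uniformly over randomized controls, almost surely,
\[
\Eb|x_t|^4\le C,\qquad\Eb|x_t-e^{(t-s)A}x_s|^2\le C(t-s)^{1-2\vartheta},\qquad\Eb|x_t'-x_t|^4\le C\mathrm d_0^4
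\]
for $0\le s\le t\le1$, where $x'$ is the state of a primed problem under the same control. If $u^j\to u$ in measure, then $\|x^j_t-x_t\|_4\to0$ for every $t$.
\end{lem}

\begin{proof}
Once the variable outside $\Omega^h$ is fixed, \eqref{fwd} is an equation with a deterministic control. The assertions are then the standard estimates for mild solutions \cite{DZ14,PZ07}. They follow from the Burkholder and Kunita inequalities, dominated convergence, and the singular Gr\"onwall lemma \cite[Lemma 7.1.1]{Hen81}.
\end{proof}

Let $\CB\subset V$ be the closed bounded convex set of all $\lambda=(\lambda^0,\lambda^1,\lambda^2,\nu)$ with $|(\lambda^0,\lambda^1,\lambda^2)|\le K$ and $K^{-1}-1\le\nu\le K$. Let $\CK$ be the set of solutions of
\begin{equation}\label{ell}
d\ell_t=\ell_{t-}\Big[\lambda^0_tdt+\lambda^1_tdW_t+\lambda_t^2dY_t+\int_\Xi\nu_t(\alpha)\wdt N(d\alpha,dt)\Big],\qquad\ell_0=1,
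\end{equation}
with $\lambda$ predictable and $\CB$-valued. We call its elements \emph{weights}. They are positive, and for all $j\ge1$ and $s\le t$,
\begin{equation}\label{ellest}
\EE\sup_t(\ell_t^j+\ell_t^{-j})\le C_j,\qquad\EE\sup_{s\le s'\le t}|\ell_{s'}-\ell_s|^2\le C(t-s).
\end{equation}
The set $\CK$ is convex and weakly compact in $L^2(\PP\otimes dt)$. Indeed, $\ell$ is a continuous affine function of the integrand $\Pi=\ell_-\lambda$, and the conditions $\ell\ge0$ and $\Pi\in\ell_-\CB$ define a closed bounded convex set of predictable integrands.

Suppose that a square-integrable process $\bar y$ satisfies
\[
-d\bar y_t=\Gamma_tdt-\bar z_tdW_t-\bar r_tdY_t-\int_\Xi\bar\gamma_t(\alpha)\wdt N(d\alpha,dt)-d\bar M_t,
\]
with $\bar M$ orthogonal as above, and put $\bar v=(\bar y,\bar z,\bar r,\bar\gamma)$. We call $\Gamma$ its drift. The product rule gives, for every weight,
\begin{equation}\label{dual}
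\EE\bar y_0=\EE\Big[\ell_1\bar y_1+\int_0^1\ell_t\big(\Gamma_t-\qv{\lambda_t,\bar v_t}\big)dt\Big].
\end{equation}

\begin{lem}\label{lem:lin}
Let $y$ solve a BSDE whose random driver $g_t(v)$ satisfies the conditions on $v$ in {\rm(H4)}. For every $\bar y$ as above there is a weight $\ell$ such that
\[
\EE[y_0-\bar y_0]=\EE\Big[\ell_1(y_1-\bar y_1)+\int_0^1\ell_t\big(g_t(\bar v_t)-\Gamma_t\big)dt\Big].
\]
In particular, $|\EE[y_0-\bar y_0]|\le C\|y_1-\bar y_1\|_2+C\big\|\int_0^1|g_t(\bar v_t)-\Gamma_t|dt\big\|_2$.
\end{lem}

\begin{proof}
By (H4) there is a predictable $\CB$-valued $\lambda$ with $g_t(v_t)-g_t(\bar v_t)=\qv{\lambda_t,v_t-\bar v_t}$ almost everywhere. Apply \eqref{dual} to $y-\bar y$ and use \eqref{ellest}.
\end{proof}

\subsection{Equality of values}
Randomness taken from $Y$ is charged by the driver, whereas private randomness is not. Because $g$ is Lipschitz, the charge is small if the randomness is taken quickly.

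\begin{thm}\label{thm:gap}
Under Assumption \ref{ass}, the infimum of $J$ over randomized controls equals $\inf_{\Uad}J$.
\end{thm}

\begin{proof}
Fix a randomized control $u$. We discuss $y$; the same approximations serve for $p$.

\textbf{Step 1: Finitely many extra variables.} Call a filtration \emph{elementary} if it is generated by $Y$ and finitely many finite-valued variables $S_i$, revealed at distinct deterministic times $t_i<1$. A predictable process is measurable with respect to countably many predictable rectangles. Hence there is an increasing sequence of elementary subfiltrations $(\CG_t^j)$ of $(\CG_t)$ with the following two properties. The predictable projections $v^j$ of $v$ on the corresponding product filtrations $(\CF^j_t)$ converge to $v$ in $L^2$. There are $\CU$-valued $(\CG^j_t)$-predictable controls $u^j$ converging to $u$ in measure.

Let $\bar y$ be the optional projection of $y$ on $(\CF_t^j)$. Its terminal value and drift are the projections of those of $y$. Testing against $(\CF^j_t)$-stochastic integrals shows that $\bar v=v^j$. By Lemma \ref{lem:fwd} and dominated convergence,
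\[
f(x_1^j,a_1^j)\to y_1,\qquad g(x^j,u^j,v^j)\to g(x,u,v)\qquad\text{in }L^2 .
\]
The left-hand sides are $(\CF_t^j)$-adapted, so they also differ from the terminal value and the drift of $\bar y$ by $o(1)$. By Lemma \ref{lem:lin}, the cost of $u^j$ in its elementary filtration tends to $J(u)$. We may therefore assume that $(\CG_t)$ is elementary.

\textbf{Step 2: Producing the variables from $Y$.} Work on Wiener space, and take $\delta$ so small that the windows $[t_i,t_i+\delta]$ are disjoint and lie in $[0,1)$. Atomless standard probability spaces are isomorphic. Thus the increments of $Y$ on the $i$th window correspond bijectively, up to null sets, to a pair consisting of a Brownian path on that window and an independent uniform variable $U_i$. Let $\wdt Y$ have these new increments in the windows and the increments of $Y$ elsewhere. Define $S_i$ successively as a function of $\wdt Y|_{[0,t_i]}$, the earlier $S$'s and $U_i$, with the conditional law that it had on the original space.

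Then $(W,N,\wdt Y,S)$ has the original joint law, and we transfer $u,x,v$ to this space. Let $u^\delta$ equal $u$ outside the windows and a fixed point of $\CU$ inside them. Then $u^\delta\in\Uad$. With $(\CF_t)$ now generated by $(W,N,Y)$, put
\[
\bar y_t=\EE\Big[y_1+\int_t^1g(x_s,u_s,v_s)ds\,\Big|\,\CF_t\Big].
\]
For $t$ outside the windows, $\CF_t$ is generated by the past of $(W,N,\wdt Y)$ and the past $U_i$. It is independent of the later increments and the later $U_i$. The past $U_i$ affect the future only through the past $S_i$. Hence $\bar y=y$ outside the windows, and there the drifts and integrands also agree, since $d\wdt Y=dY$.

Inside the windows, $\bar v$ and the drift of $\bar y$ are bounded in $L^2(\PP\otimes dt)$ uniformly in $\delta$. By the Cauchy--Schwarz inequality, the windows contribute $O(\sqrt\delta)$ to the bound in Lemma \ref{lem:lin}. Replacing $(x,u)$ by $(x^\delta,u^\delta)$ in the terminal value and outside the windows contributes $o(1)$, by Lemma \ref{lem:fwd}. Therefore $J(u^\delta)\to J(u)$.
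\end{proof}

\subsection{Existence of an optimal randomized control}
\begin{thm}\label{thm:ex}
Let Assumption \ref{ass} hold. Suppose that $\CU$ is convex, $F$ is affine in $u$, and $G,\Theta,h$ do not depend on $u$. Suppose also that $L$ is convex in $u$ and $g$ is convex in $(u,v)$. Then some randomized control has cost $\inf_{\Uad}J$.
\end{thm}

\begin{proof}
Let $\UU=L^2(0,1;\CU)$ with the weak topology; it is compact and metrizable. Write $F=F_0(x)+F_1(x)u$. If $u^j\to u$ in $\UU$, then $\int_0^te^{(t-s)A}F_1(x_s)(u_s^j-u_s)ds\to0$ in $H$, because the control is finite dimensional. Gr\"onwall's lemma then gives $\Eb|x^j_t-x_t|^4\to0$ for each $t$.

Take a minimizing sequence $u^j\in\Uad$ with solutions $v^j$. Regard $v^j$ as a function of $Y$ with values in the separable Hilbert space $\mathbb H=L^2(\Omega^h\times[0,1];V)$. By \eqref{apriori}, the laws of $(Y,u^j,v^j)$ are tight when $\mathbb H$ has its weak topology. By Jakubowski's version of the Skorokhod theorem \cite{Jak97}, a subsequence has copies $(Y^j,u^j,v^j)$ that converge almost surely to some $(Y,u,\bar v)$. Independence passes to the limit, so $Y$ is a Brownian motion in the filtration generated by $(Y,\int_0^\cdot u_sds)$. Thus $u$ is a randomized control. Let $v$ be its solution of \eqref{bwd}.

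Let $\lambda$ be a $\CB$-valued step process that is a nonanticipative function of the hidden noise and of $(Y,u)$, continuous in $(Y,u)$. Its weight depends continuously on $(Y,u)$ in every $L^i(\Omega^h)$, $i<\infty$, because $\int\lambda^2dY$ is a finite sum. Write \eqref{dual} for $u^j$ and let $j\to\infty$. For almost every sample point, the states and weights converge strongly on $\Omega^h\times[0,1]$, while $(u^j,v^j)$ converges weakly. A continuous convex integral functional is weakly lower semicontinuous. Moreover, the integrals over $\Omega^h\times[0,1]$ are bounded in $L^{3/2}$, by \eqref{apriori} and \eqref{ellest}. Hence
\[
\liminf_jy_0^j\ge\EE\Big[\ell_1f(x_1,a_1)+\int_0^1\ell_t\big(g(x_t,u_t,\bar v_t)-\qv{\lambda_t,\bar v_t}\big)dt\Big].
\]
By approximation in measure, this holds for every predictable $\CB$-valued $\lambda$.

Now choose for $\lambda_t$ a predictable subgradient of $g(x_t,u_t,\cdot)$ at $v_t$; it lies in $\CB$ by (H4). Replacing $\bar v$ by $v$ can then only decrease the right-hand side, and by \eqref{dual} the result is $\EE y_0$. The same argument applies to $p$. So $J(u)\le\inf_{\Uad}J$, and Theorem \ref{thm:gap} gives equality.
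\end{proof}

\section{A maximum principle in the observation}\label{sec:mp}
Let $\wdh u\in\Uad$ be optimal, with corresponding processes $\wdh x$, $\wdh v=(\wdh y,\wdh z,\wdh r,\wdh\gamma)$, $\wdh p$ and $\wdh q$. We keep the rule $Y\mapsto\wdh u(Y)$ fixed and feed it a degraded observation. For a contraction $O$, that is, a $d\times d$ matrix of operator norm at most one, define
\begin{align*}
\Delta^g_t(O)&=g(\wdh x_t,\wdh u_t,\wdh y_t,\wdh z_t,\wdh r_tO,\wdh\gamma_t)-g(\wdh x_t,\wdh u_t,\wdh v_t),\\
\Delta_t^h(O)&=\wdh q_t(O-I)h(\wdh x_t,\wdh u_t).
\end{align*}

\begin{lem}\label{lem:rot}
For every $(\CF^Y_t)$-predictable process $(O_t)$ of contractions there are weights $\ell,\rho$ such that
\[
\EE\int_0^1\big[\ell_t\Delta^g_t(O_t)+\rho_t\Delta_t^h(O_t)\big]dt\ge0 .
\]
\end{lem}

\begin{proof}
Keep $\wdh u$ and $\wdh x$. Let $(y^O,z^O,r^O,\gamma^O)$ solve \eqref{bwd} with the driver $g(\wdh x_t,\wdh u_t,y,z,rO_t,\gamma)$, and let $p^O$ solve the equation for $p$ with the driver $L+qO_th$. Adjoin an independent Brownian motion $Y'$, let $(\CG_t)$ be generated by $(Y,Y')$, and put
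\[
Y^O_t=\int_0^tO_s^*dY_s+\int_0^t(I-O_s^*O_s)^{1/2}dY'_s .
\]
By L\'evy's theorem, $Y^O$ is a $(\CG_t)$-Brownian motion. So $\wdh u$ is a randomized control when $Y^O$ is regarded as the observation. Its state is still $\wdh x$, because the observation does not occur in \eqref{fwd}.

Since $d\qv{Y,Y^O}_t=O_tdt$, the martingale $\int r^OdY-\int r^OO\,dY^O$ is orthogonal to $Y^O$, $W$ and $\wdt N$. Hence $(y^O,z^O,r^OO,\gamma^O)$ solves the BSDE of this randomized control, with the original driver $g$. The same holds for $p^O$. Theorem \ref{thm:gap} now gives
\[
y_0^O+p_0^O\ge\wdh y_0+\wdh p_0 .
\]
To conclude, apply Lemma \ref{lem:lin} in the original filtration to the pairs $(y^O,\wdh y)$ and $(p^O,\wdh p)$.
\end{proof}

\begin{thm}\label{thm:mp}
Let Assumption \ref{ass} hold and let $\wdh u\in\Uad$ be optimal. There are weights $\ell,\rho$ such that, $\PP\otimes dt$-almost everywhere,
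\begin{equation}\label{mp}
\EE\big[\ell_t\Delta^g_t(O)+\rho_t\Delta_t^h(O)\,\big|\,\CF_t^Y\big]\ge0\qquad\text{for every contraction }O .
\end{equation}
If $g$ is continuously differentiable in $v$, one may take $\rho=\rho^{\wdh u}$ and let $\ell$ solve \eqref{ell} with $\lambda_t=\nabla_vg(\wdh x_t,\wdh u_t,\wdh v_t)$.
\end{thm}

\begin{proof}
Let $(O_i)$ be a dense sequence of contractions. Consider the convex set of finite sequences $\mathbf c=(c^i)$ of nonnegative $(\CF^Y_t)$-predictable step processes with $\sum_ic^i\le1$. Put
\[
\Psi(\ell,\rho;\mathbf c)=\sum_i\EE\int_0^1c^i_t\big[\ell_t\Delta_t^g(O_i)+\rho_t\Delta^h_t(O_i)\big]dt .
\]
Given $\mathbf c$, divide each step into $j$ equal cells. Let $O_t$ equal $O_i$ during a fraction $c^i$ of each cell, and $I$ during the rest. By \eqref{ellest}, each bracket above differs from its cell averages by $o(1)$ in $L^1(\PP\otimes dt)$ as $j\to\infty$, uniformly over the weights. Lemma \ref{lem:rot} therefore gives $\max_{\CK\times\CK}\Psi(\cdot,\cdot;\mathbf c)\ge0$.

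The function $\Psi$ is affine and continuous in $(\ell,\rho)$ and in $\mathbf c$ separately, and $\CK\times\CK$ is convex and weakly compact. By the minimax theorem \cite{Sio58}, one pair $(\ell,\rho)$ satisfies $\Psi(\ell,\rho;\mathbf c)\ge0$ for all $\mathbf c$. This gives \eqref{mp} for each $O_i$, and then for every $O$ by continuity.

In the differentiable case, take $O_s=O_i$ on $(t,t+\delta]\times E$, where $E\in\CF^Y_t$, and $O_s=I$ elsewhere. In Lemma \ref{lem:lin}, choose for $\lambda$ the average of the gradient of the modified driver along the segment between the two solutions. As $\delta\to0$, the modified solution tends to $\wdh v$ in $L^2$. So these bounded coefficients converge in measure, and the weights of Lemma \ref{lem:rot} converge in $L^2$, uniformly in time, to the stated $\ell$ and $\rho^{\wdh u}$. Divide by $\delta$ and let $\delta\to0$ at a common Lebesgue point $t$ of the $L^2(\PP)$-valued functions $\Delta^g(O_i)$ and $\Delta^h(O_i)$. Since $E$ is arbitrary, \eqref{mp} follows.
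\end{proof}

With $O=0$, condition \eqref{mp} says that, at almost every time, the benefit of reacting to the observation must cover what the driver charges for the reaction.

\section{Nonexistence of optimal controls}\label{sec:non}
Fix a \emph{base problem} that satisfies Assumptions \ref{ass} and \ref{ass2}, with $f$ bounded and Lipschitz. Fix $\eta\in(0,1]$ and distinct points $u_+,u_-\in\CU$. For an integer $n\ge2$, let $\tau=n^{-4/(1-2\vartheta)}$ and choose $\zeta_n\in\rr^k$ such that
\begin{equation}\label{zeta}
\exp\big(i\tau\,\zeta_n\cdot(u_+-u_-)\big)=-1 .
\end{equation}
Define
\[
f_n(x,a)=f(x,a)+\eta\cos\big(n\qv{x,e}+\zeta_n\cdot a\big).
\]
Call a primed problem \emph{$n$-close} if it satisfies Assumption \ref{ass} with the same $K,\vartheta$ and
\begin{equation}\label{close}
\mathrm d_0\le n^{-2},\qquad\sup|f'|\le\sup|f|+2,\qquad\sup_{u\in\Uad}\|f'(x_1',a_1)-f_n(x_1,a_1)\|_2\le n^{-2}.
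\end{equation}
It need not satisfy Assumption \ref{ass2}.

Given $u\in\Uad$, we write $x,v,J$ for the base problem, which has no wave, and $x',v',p',q',J'$ for an $n$-close problem. We abbreviate $g_t=g(x_t,u_t,\cdot)$, $g'_t=g'(x_t',u_t,\cdot)$ and $\theta_t=\theta(x_t,u_t)$. By (H4) and Lemma \ref{lem:fwd}, the process $\e_t=n^{-2}+K|x_t'-x_t|$ satisfies
\begin{equation}\label{eps}
|g_t'(\bar v)-g_t(\bar v)|\le\e_t(1+|\bar v|)\quad(\bar v\in V),\qquad\Eb\e_t^4\le Cn^{-8}.
\end{equation}
In this section, constants may depend on the base problem and on $\eta$. All estimates and limits as $n\to\infty$ are uniform over admissible controls, weights and $n$-close problems.

\subsection{The wave and auxiliary estimates}
Let $\beta=\qv{W,e_1}$. By (A1),
\[
d\qv{x_t,e}=b_tdt+d\beta_t+\int_\Xi\qv{\Theta(x_{t-},u_t,\alpha),e}N(d\alpha,dt),
\]
where $b_t=b(x_t,u_t)$ and $b(x,u)=\qv{x,A^*e}+\qv{F(x,u),e}-\int\qv{\Theta(x,u,\alpha),e}\pi(d\alpha)$. Define
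\[
\chi_t=e^{in\qv{x_t,e}},\qquad\Phi_t=e^{-n^2(1-t)/2},\qquad m_t=\EE[e^{i\zeta_n\cdot a_1}\,|\,\CF^Y_t].
\]
The complex martingale $m$ records how much of the final phase is already known. Write $dm_t=\mu_tdY_t$. Then $|m_t|\le|m_1|=1$ and $\EE\int_0^1|\mu_t|^2dt\le1$.

Put $w_t=\eta\Phi_t\re(m_t\chi_t)$, so that $f_n(x_1,a_1)=f(x_1,a_1)+w_1$. It\^o's formula gives
\[
dw_t=D_tdt+z^w_tdW_t+r_t^wdY_t+\int_\Xi\gamma_t^w(\alpha)\wdt N(d\alpha,dt),
\]
where, almost everywhere,
\begin{equation}\label{wave}
\begin{aligned}
z_t^w&=\eta n\Phi_t\re(im_t\chi_t)e_1,&\qquad r_t^w&=\eta\Phi_t\re(\chi_t\mu_t),\\
D_t&=\eta n\Phi_tb_t\re(im_t\chi_t)+O(\Phi_t|m_t|),&|\gamma^w_t(\alpha)|&\le2\Phi_t|m_t|.
\end{aligned}
\end{equation}
Let $v^w=(w,z^w,r^w,\gamma^w)$. It is bounded in $L^2(\PP\otimes dt)$, and
\begin{equation}\label{size}
|v_t^w|+|D_t|\le C\Phi_t\big[n|m_t|(1+|b_t|)+|\mu_t|\big],\qquad\int_0^1\Phi_t^2dt\le n^{-2}.
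\end{equation}
For fixed $\Lambda\ge1$, let $I_\Lambda=[1-\Lambda n^{-2},1]$.

\begin{lem}\label{lem:osc}
Let $\psi(x,u)$ be measurable and Lipschitz in $x$ uniformly in $u$, with $\psi(0,\cdot)$ bounded. For $j=1,2$ and every weight $\ell$,
\[
\Big\|\operatorname*{ess\,sup}_{t\in I_\Lambda}\big|\Eb[\ell_t\psi(x_t,u_t)\chi_t^j]\big|\Big\|_2=o(1).
\]
\end{lem}

\begin{proof}
Let $t_0=1-n^{-3/2}$, and for $t\in I_\Lambda$ set
\[
\wdt\psi_t=\psi(e^{(t-t_0)A}x_{t_0},u_t),\qquad\wdt\chi_t=\chi_{t_0}e^{in(\beta_t-\beta_{t_0})}.
\]
A jump occurs after $t_0$ with probability $O(n^{-3/2})$. Also, $n\int_{t_0}^1|b_s|ds$ is $O(n^{-1/2})$ in $L^4(\Omega^h)$. Together with Lemma \ref{lem:fwd}, this shows that $\Eb|\psi(x_t,u_t)\chi_t^j-\wdt\psi_t\wdt\chi_t^j|^2$ is bounded by a deterministic $o(1)$, uniformly in $t$.

For fixed $Y$, the increment $\beta_t-\beta_{t_0}$ is independent of $\ell_{t_0}\wdt\psi_t\chi^j_{t_0}$. Therefore
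\[
\big|\Eb[\ell_t\psi(x_t,u_t)\chi_t^j]\big|\le C\Big(\Eb\sup_{s\ge t_0}|\ell_s-\ell_{t_0}|^2\Big)^{1/2}+(\Eb\ell_{t_0}^2)^{1/2}\big(o(1)+Ce^{-n^2(t-t_0)/2}\big).
\]
Since $n^2(t-t_0)\ge n^{1/2}-\Lambda$, the claim follows from \eqref{ellest}.
\end{proof}

\begin{lem}\label{lem:energy}
We have $\displaystyle\EE\int_{I_\Lambda}\big(|v_t|^2+|v'_t-v_t^w|^2+|q'_t|^2\big)dt=o(1)$.
\end{lem}

\begin{proof}
Let $t_1=1-\Lambda n^{-2}$. Let $\bar y$ be one of $y$, $y'-w$ and $p'$, with drift $\Gamma$. By \eqref{apriori}, $\bar y_t$ is bounded in $L^2$, so $\EE\int_{I_\Lambda}|\bar y_t|^2dt=o(1)$. By \eqref{apriori} and \eqref{wave}, $\|\int_{I_\Lambda}|\Gamma_t|dt\|_2=O(1/n)$.

By Lemma \ref{lem:fwd} and \eqref{close}, $\bar y_1$ is within $o(1)$ in $L^2$ of the $\CF_{t_1}$-measurable variable $f(e^{(1-t_1)A}x_{t_1},a_{t_1})$, or of $\varphi(e^{(1-t_1)A}x_{t_1})$ in the case of $p'$. The martingale increment of $\bar y$ over $I_\Lambda$ is $\bar y_1+\int_{I_\Lambda}\Gamma_tdt$ minus its conditional expectation given $\CF_{t_1}$. It is therefore $o(1)$ in $L^2$, and the It\^o isometry completes the proof.
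\end{proof}

\subsection{The cost of the wave}
Apply Lemma \ref{lem:lin} to $y'$ and $\bar y=y+w$, whose drift is $g_t(v_t)-D_t$, and apply it also to $p'$ and $p$. Using \eqref{close}, \eqref{eps} and $|w_0|\le e^{-n^2/2}$, we find for each $u\in\Uad$ a weight $\ell$ such that
\begin{equation}\label{exp}
J'(u)-J(u)=\EE\int_0^1\ell_t\big[g_t(v_t+v_t^w)-g_t(v_t)+D_t\big]dt+O(n^{-2}).
\end{equation}
We first show that a late toss neutralizes the wave.

\begin{prop}\label{prop:up}
For every $u\in\Uad$ there is $\wdt u\in\Uad$ with $J'(\wdt u)\le J(u)+Cn^{-2}$.
\end{prop}

\begin{proof}
Let $\wdt u=u$ on $[0,1-2\tau]$ and $\wdt u=u_-$ on $(1-2\tau,1-\tau]$. On $(1-\tau,1]$, let $\wdt u=u_\pm$ according to the sign of the first coordinate of $Y_{1-\tau}-Y_{1-2\tau}$. By \eqref{zeta}, the two outcomes give opposite values of $e^{i\zeta_n\cdot a_1}$. Hence the processes $m$ and $\mu$ of $\wdt u$ vanish on $[0,1-2\tau]$. By \eqref{size} and \eqref{exp},
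\[
|J'(\wdt u)-J(\wdt u)|\le C(n\tau+\tau^{1/2}+n^{-2}).
\]
The base states of $u$ and $\wdt u$ agree up to time $1-2\tau$. Lemmas \ref{lem:fwd} and \ref{lem:lin} thus give $|J(\wdt u)-J(u)|\le C\tau^{1/2-\vartheta}$. Finally, $\tau^{1/2-\vartheta}=n^{-2}$ and $\tau\le n^{-4}$.
\end{proof}

Next we show that a phase known too early costs order $1/n$.

\begin{prop}\label{prop:low}
Fix $s\in(0,1]$. There is $c>0$ such that, for all large $n$, every $u\in\Uad$ with $\EE|m_{1-sn^{-2}}|^2\ge1/4$ satisfies $J'(u)\ge J(u)+c/n$.
\end{prop}

\begin{proof}
By \eqref{size} and \eqref{ellest}, the part of the integral in \eqref{exp} outside $I_\Lambda$ is at most $Ce^{-\Lambda/2}/n$ in absolute value, with $C$ independent of $\Lambda$. On $I_\Lambda$, conditions (H4) and (A2) give
\[
g_t(v_t+v^w_t)-g_t(v_t)\ge\kappa|z_t^w|+r_t^w\theta_t-C(1+|v_t|).
\]
The last term contributes $o(1/n)$, by Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality. Since $m$ and $\mu$ depend only on $Y$, Lemma \ref{lem:osc} yields
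\begin{align*}
\EE\int_{I_\Lambda}\ell_tr_t^w\theta_tdt&=\eta\re\EE\int_{I_\Lambda}\Phi_t\mu_t\,\Eb[\ell_t\theta_t\chi_t]dt=o(1/n),\\
\EE\int_{I_\Lambda}\ell_tD_tdt&=\eta n\re\EE\int_{I_\Lambda}i\Phi_tm_t\,\Eb[\ell_tb_t\chi_t]dt+O(n^{-2})=o(1/n).
\end{align*}
In the first line we used $\|\int_0^1\Phi_t|\mu_t|dt\|_2\le1/n$.

It remains to bound the term $\kappa|z^w|$ from below. We have
\[
|\re(im_t\chi_t)|\ge|\re(im_t\chi_t)|^2=\tfrac12|m_t|^2-\tfrac12\re(m_t^2\chi_t^2).
\]
For $t\ge1-sn^{-2}$, the hypothesis gives $\EE|m_t|\ge\EE|m_t|^2\ge1/4$. Hence
\[
\EE[\ell_t|m_t|^2]\ge(\EE|m_t|)^2/\EE\ell_t^{-1}\ge c .
\]
On the same interval $\Phi_t\ge e^{-1/2}$, and $\EE[\ell_tm_t^2\chi_t^2]=o(1)$ by Lemma \ref{lem:osc}. Thus $\kappa\EE\int_{I_\Lambda}\ell_t|z_t^w|dt\ge(c_0s-o(1))/n$, with $c_0>0$ independent of $\Lambda$. Altogether,
\[
n\big(J'(u)-J(u)\big)\ge c_0s-Ce^{-\Lambda/2}-o(1).
\]
Choose $\Lambda$ large, and then $n$ large.
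\end{proof}

\subsection{The main theorem}
The maximum principle prevents an optimal control from choosing the phase late.

\begin{prop}\label{prop:slow}
There is $s\in(0,1]$ such that, for all large $n$, every optimal admissible control of an $n$-close problem satisfies $\EE|m_{1-sn^{-2}}|^2\ge1/4$.
\end{prop}

\begin{proof}
Apply Theorem \ref{thm:mp} to the primed problem with $O=0$. There are weights $\ell,\rho$ such that, almost everywhere,
\begin{equation}\label{mp0}
\Eb\big[\ell_t\big(g_t'(v_t')-g_t'(y_t',z_t',0,\gamma_t')\big)\big]\le K\,\Eb[\rho_t|q'_t|].
\end{equation}
By \eqref{wave}, $|w_t|+|z^w_t|+|\gamma^w_t|\le Cn$. So the Lipschitz property of $g'$, followed by \eqref{eps} and (A2), gives
\begin{align*}
g_t'(v_t')-g_t'(y_t',z_t',0,\gamma_t')&\ge g_t'(0,0,r_t^w,0)-C(n+|v_t'-v_t^w|)\\
&\ge(\kappa-\e_t)|r_t^w|+r_t^w\theta_t-C(n+\e_t+|v_t'-v_t^w|).
\end{align*}
For $\mu\in\mathbb C^d\setminus\{0\}$ and $|\chi|=1$ we have
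\[
|\re(\chi\mu)|\ge\frac{|\re(\chi\mu)|^2}{|\mu|}=\frac{|\mu|}2+\frac{\re\big(\chi^2\sum_j(\mu^j)^2\big)}{2|\mu|}.
\]
Insert these two inequalities into \eqref{mp0}, recalling that $\mu_t$ depends only on $Y$. We obtain
\begin{equation}\label{key}
\eta\Phi_t|\mu_t|\Big(\frac\kappa2\Eb\ell_t-\delta_t\Big)\le C\big(\Eb[\ell_t^2+\rho_t^2]\big)^{1/2}(n+R_t^{1/2}),
\end{equation}
where
\[
\delta_t=\frac\kappa2\big|\Eb[\ell_t\chi_t^2]\big|+\big|\Eb[\ell_t\theta_t\chi_t]\big|+\Eb[\ell_t\e_t],\qquad R_t=\Eb\big[|v_t'-v_t^w|^2+|q_t'|^2\big].
\]

By Lemma \ref{lem:osc} and \eqref{eps}, $\operatorname*{ess\,sup}_{I_1}\delta_t\to0$ in probability. By \eqref{ellest}, the variable $\Eb\sup_t(\ell_t^2+\rho_t^2+\ell_t^{-1})$ has bounded expectation, and $\Eb\ell_t\ge1/\Eb\ell_t^{-1}$. Thus \eqref{key} provides a constant $C_1\ge1$, independent of $n$, with the following property. For large $n$, with probability at least $15/16$,
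\[
|\mu_t|^2\le C_1(n^2+R_t)\qquad\text{for almost every }t\in I_1 .
\]
Take $s=1/(8C_1)$ and $t_s=1-sn^{-2}$. Lemma \ref{lem:energy} gives $\EE\int_{I_1}R_tdt=o(1)$, so for large $n$,
\[
\PP\Big(\int_{t_s}^1|\mu_t|^2dt\ge\frac14\Big)\le\frac18 .
\]
Stop the martingale $m_t-m_{t_s}$ when $\int_{t_s}^t|\mu|^2$ reaches $1/4$. Since $|m_1-m_{t_s}|\le2$, we get
\[
\EE|m_1-m_{t_s}|^2\le\frac14+4\cdot\frac18=\frac34 .
\]
As $|m_1|=1$, it follows that $\EE|m_{t_s}|^2=1-\EE|m_1-m_{t_s}|^2\ge1/4$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass} and \ref{ass2} hold.
\begin{itemize}
\item[(i)] Let $f$ be bounded and Lipschitz, and let $\eta\in(0,1]$. For all large $n$, no $n$-close problem has an optimal admissible control. In particular, there is $\e>0$ such that no problem satisfying Assumption \ref{ass} with the same $K,\vartheta$, and lying within distance $\e$ of the problem with terminal condition $f_n$, has an optimal admissible control.
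\item[(ii)] Give the bounded uniformly continuous functions on $H\times\rr^k$ the supremum norm. The terminal conditions $f$ for which $\inf_{\Uad}J$ is not attained contain an open dense subset of this space.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose that $\wdh u$ is optimal for an $n$-close problem and that $n$ is large. Propositions \ref{prop:slow} and \ref{prop:low} give $J'(\wdh u)\ge J(\wdh u)+c/n$. Proposition \ref{prop:up} gives $\wdt u\in\Uad$ with $J'(\wdt u)\le J(\wdh u)+Cn^{-2}$. For $n>C/c$, this contradicts optimality. For fixed $n$, the function $f_n$ is Lipschitz. So by Lemma \ref{lem:fwd}, every problem at sufficiently small distance from the one with terminal condition $f_n$ satisfies \eqref{close}.

(ii) Bounded Lipschitz functions are dense in this space, and $\sup|f_n-f|\le\eta$. By (i), each such $f_n$ with $n$ large is the center of an open ball of terminal conditions without an optimal control. Since $f$ and $\eta$ are arbitrary, the union of these balls is open and dense.
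\end{proof}

Theorems \ref{thm:ex} and \ref{thm:main} both apply to the model of Section 1. They also apply when the term multiplied by $\kappa$ in \eqref{huber} is replaced by $|z|+|r|$. In these models an optimal randomized control always exists, but generically no optimal control is adapted to the observation.

For stable nonexistence, the terminal condition need not involve the accumulated control.

\begin{cor}\label{cor:ell}
Let $H=\rr^2$, $\CU=[-1,1]$, $x_0=0$, $\pi=0$, $L=\varphi=0$, and
\[
dx_t^1=dW^1_t,\qquad dx^2_t=u_tdt+\sigma dW_t^2 .
\]
Let $h(x)$ be bounded, smooth and Lipschitz, let $\kappa>0$, and let the BSDE be \eqref{huber}. Take $\vartheta=0$ and any sufficiently large $K$. There are $\sigma>0$, $n$ and $\zeta$ such that the problem with terminal value $\cos(nx_1^1+\zeta x_1^2)$ has no optimal admissible control. The same holds for every problem at sufficiently small distance from it that satisfies Assumption \ref{ass} with these constants.
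\end{cor}

\begin{proof}
Take the base problem with $\sigma=0$ and $f=0$, and let $\eta=1$. It satisfies Assumption \ref{ass2} with $e=e_1=(1,0)$, and in it $x^2=a$. Fix a large $n$ and put $\zeta=\zeta_n$. By Lemma \ref{lem:fwd}, the problems in the statement satisfy \eqref{close} if $\sigma$ and the distance are small enough. Theorem \ref{thm:main}(i) applies.
\end{proof}

\begin{rem}
The term $\kappa|z|$ cannot be omitted from (A2), so the roughness of a generic $f$ does not by itself cause nonexistence. Under the hypotheses of Theorem \ref{thm:ex}, take $h=L=\varphi=0$ and $g=|u|^2+\kappa|r|$ with $\kappa\ge0$. Then
\[
J(u)\ge\EE\,\Eb\Big[\int_0^1|u_t|^2dt+f(x_1,a_1)\Big],
\]
with equality for deterministic controls. The inner expectation is a lower semicontinuous function on the compact set $\UU$. A deterministic control that minimizes it is optimal, for every bounded continuous $f$.
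\end{rem}

\end{document}
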